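# Sharp Stability Conditions for One-Sector Stochastic Optimal Growth with I.I.D. Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the concave one-sector optimal growth model with i.i.d. shocks and possibly unbounded utility. Let $\beta$ be the discount factor, and let $R_0$ and $R_\infty$ be the random marginal products of capital at zero and infinity. Under a weak moment condition, and provided that output is risky at modified golden rule stocks, we obtain three results. First, if $E\ln(\beta R_0)>0>E\ln R_\infty$, the output distribution converges geometrically to a unique invariant distribution in a weighted Kolmogorov norm. It does so in weighted total variation if the shock distribution is not singular and production is smooth with a nonzero derivative in the shock. Second, unless $R_\infty$ is a constant of at least one, the two inequalities are also necessary for geometric stability to hold for every admissible utility function. Third, for a given utility function with regularly varying marginal utility, we give a necessary and sufficient condition for geometric stability, under stronger tail conditions and outside one degenerate case.

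*JEL Classification:* C61; C62; O41

*Keywords:* Stochastic growth; Invariant distribution; Geometric ergodicity; Risk aversion; Monotone Markov processes

## 1 Introduction

The stability theorem of Brock and Mirman (1972) was carried over to unbounded shocks by Stachurski (2002), Nishimura and Stachurski (2005), and Zhang (2007). Kamihigashi (2007) treated bounded and unbounded shocks together and allowed utility to be unbounded. Under two moment conditions, he proved that optimal output is $V$-uniformly ergodic if

$$E\ln(\beta R_0)>0,\qquad ER_\infty<1, \tag{1.1}$$

production is smooth and increasing in the shock, and the shock has a density that is supported on an interval and has a positive continuous minorant there. Here $R_0$ and $R_\infty$ are the marginal products of capital at zero and infinity.

He left three questions about the i.i.d. model. Is the first inequality in (1.1) the weakest possible? Can the second be replaced by one that involves $\beta$ and reduces to $\beta R_\infty<1$ in the deterministic case? Does the theorem survive when the support is not an interval? The purpose of this paper is to answer these questions and to replace his sufficient conditions by exact ones.

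Our first result is a stability theorem (Theorem 4.1). It replaces $ER_\infty<1$ by $E\ln R_\infty<0$. Its only mixing assumption is that output is risky at modified golden rule stocks. Logarithmic moments give uniform convergence of distribution functions, and power moments of any small order give a geometric rate. If production is smooth with a nonzero derivative in the shock, convergence holds in total variation for every shock distribution that is not singular. The support may have gaps, and there may be atoms.

Our second result is a converse (Theorem 4.2). By geometric stability we mean that there is a Lyapunov function with geometric drift and that convergence is geometric in the norm it defines. Assume the mixing and power moment conditions, and that $R_\infty$ is not a constant of at least one. Then geometric stability holds for every admissible utility function if and only if

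$$E\ln(\beta R_0)>0>E\ln R_\infty. \tag{1.2}$$

So Kamihigashi's condition at zero is exact. When $R_\infty$ is random, the best utility-free condition at infinity does not involve $\beta$.

Our third result fixes the utility function (Theorem 4.3). Suppose that relative risk aversion tends to $\gamma_e\in(0,\infty)$ at each end $e\in\{0,\infty\}$, and that the tail conditions of Section 2 hold. Then the optimal saving rate tends to

$$s_e=\min\{1,(\beta ER_e^{1-\gamma_e})^{1/\gamma_e}\}. \tag{1.3}$$

Unless some $s_eR_e$ is identically one, geometric stability is equivalent to the mixing condition together with $E\ln(s_0R_0)>0>E\ln(s_\infty R_\infty)$. For constant $R_\infty$, the last inequality is $\beta R_\infty<1$.

Two lines of later work are close to ours. The first concerns saving rates. For technologies with bounded productivity, Mitra and Roy (2022) estimated the slope of the optimal policy near zero. They derived a condition involving risk aversion that rules out extinction and, under bounded growth, gives convergence. They proved a converse for a specific class of models. Our condition $E\ln(s_0R_0)>0$ follows their idea. In the optimal savings problem, Ma and Toda (2021) obtained the counterpart of (1.3) at infinity for isoelastic utility. Ma and Toda (2022) extended it to regularly varying marginal utility. When the limit is below one, they require the consumption share to be bounded away from zero, and they give sufficient conditions for this. We prove that bound at both ends for concave technologies satisfying our tail conditions. This is what yields an equivalence.

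The second line concerns monotone Markov processes; see Hopenhayn and Prescott (1992), Kamihigashi and Stachurski (2014, 2024), Butkovsky and Scheutzow (2020), and Kamihigashi et al. (2026). These papers impose conditions on the transition kernel, which is endogenous in our model. We use their methods and claim little novelty for our two general lemmas. Our contribution is the conditions on the growth model and their necessity.

Section 2 describes the model and the limiting saving rates. Section 3 deals with existence of an invariant distribution, and Section 4 with stability. Section 5 lists what remains open. The appendices contain the proofs.

## 2 The Model

Given $\beta\in(0,1)$ and $y_0>0$, the planner chooses processes adapted to the shocks to solve

$$\max\ E\sum_{t=0}^\infty\beta^tu(c_t)\quad\text{s.t.}\quad c_t+k_{t+1}=y_t,\quad c_t,k_{t+1}\ge0,\quad y_{t+1}=f(k_{t+1},z_{t+1}). \tag{2.1}$$

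Throughout, "increasing" and "decreasing" are meant weakly, and relations between random variables hold almost surely.

**Assumption 2.1.** $f:\mathbb R_+^2\to\mathbb R_+$ is Borel in its second argument. For each $z$, $f(\cdot,z)$ is continuous, concave, increasing, and $C^1$ on $\mathbb R_{++}$, with $f(0,z)=0$.

**Assumption 2.2.** $\{z_t\}$ is i.i.d. with distribution $\Phi$. If $z$ has distribution $\Phi$, then $f(x,z)>0$ for $x>0$.

**Assumption 2.3.** $u:\mathbb R_+\to[-\infty,\infty)$ is continuous, strictly increasing, strictly concave, and $C^1$ on $\mathbb R_{++}$, with $u'(0+)=\infty$.

Let $v$ be the value function. Define $\bar c_0(y)=y$ and $\bar c_{t+1}(y)=f(\bar c_t(y),z_{t+1})$.

**Assumption 2.4.** For all $y>0$, $E\sum_t\beta^tu(\bar c_t(y))_+<\infty$ and $v(y)>-\infty$.

These four assumptions are maintained. Given $(\beta,f,\Phi)$, we call $u$ *admissible* if it satisfies the last two. We use the following known result.

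**Proposition 2.1** (Kamihigashi, 2007, Theorem 2.1 and Eqs. (A.45), (C.23)). *On $\mathbb R_{++}$, $v$ is $C^1$, strictly increasing, and strictly concave. There is a unique optimal policy $k_{t+1}=k(y_t)$. Both $k(y)$ and $c(y)=y-k(y)$ are strictly positive, continuous, and strictly increasing in $y>0$. With $p=v'$ and $m(y,z)=f(k(y),z)$,*

$$p(y)=u'(c(y))=\beta E[p(m(y,z))f_1(k(y),z)]. \tag{2.2}$$

For $e\in\{0,\infty\}$, let $R_e=\lim_{x\to e}f_1(x,z)=\lim_{x\to e}f(x,z)/x$. By concavity,

$$R_\infty\le f_1(x,z)\le f(x,z)/x\le R_0,$$

and both middle terms are decreasing in $x$.

The rest of this section is needed only for the conditions that depend on utility. We say that $u$ has *risk aversion $\gamma_e\in(0,\infty)$ at $e$* if

$$\forall\xi>0,\qquad \lim_{c\to e}u'(\xi c)/u'(c)=\xi^{-\gamma_e}. \tag{2.3}$$

This holds if $-cu''(c)/u'(c)\to\gamma_e$. When (2.3) holds and $0<R_e<\infty$, define $s_e$ by (1.3).

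The model is *regular at zero* if $u$ has risk aversion $\gamma_0$ at zero, $ER_0<\infty$, and $Ef(1,z)^{-r}<\infty$ for some $r>\max\{\gamma_0-1,0\}$.

It is *regular at infinity* if $u$ has risk aversion $\gamma_\infty$ at infinity, $Ef(1,z)<\infty$, and either $R_\infty$ is bounded away from zero or

$$\exists r>\max\{\gamma_\infty-1,0\},\qquad ER_\infty^{-r}<\infty,\qquad \inf_{0<y\le1}y^rv(y)>-\infty. \tag{2.4}$$

Partial depreciation at a fixed rate bounds $R_\infty$ away from zero. The last condition in (2.4) is automatic if $u$ is bounded below. Otherwise it can be checked by evaluating a feasible policy.

**Proposition 2.2.** *If the model is regular at $e$, then $k(y)/y\to s_e$ as $y\to e$.*

*Proof.* See Appendix A. □

At a regular end, the expected growth rate of output therefore approaches

$$g_e=E\ln(s_eR_e).$$

## 3 Existence of an Invariant Distribution

Optimal output follows

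$$y_{t+1}=m(y_t,z_{t+1}). \tag{3.1}$$

We write $P_y$ for probability given $y_0=y$, $G_t^y$ for the distribution of $y_t$ under $P_y$, and $Qh(y)=Eh(m(y,z))$. An *invariant distribution* is a probability measure on $\mathbb R_{++}$ preserved by (3.1). The point mass at zero is thus excluded.

We impose one assumption at each end. An inequality $EX>0$ includes the requirement $EX_-<\infty$, and symmetrically for $EX<0$.

**Assumption 3.1.** Either (a) $E\ln[\beta f_1(x,z)]>0$ for some $x>0$, or (b) the model is regular at zero and $g_0>0$.

**Assumption 3.2.** Either (a) $E\ln[f(x,z)/x]<0$ for some $x>0$, or (b) the model is regular at infinity and $g_\infty<0$.

The alternatives (a) place no restriction on utility and allow Inada conditions. If $R_\infty$ is a positive constant, then

$$g_\infty=\min\{\ln R_\infty,\ \gamma_\infty^{-1}\ln(\beta R_\infty)\},$$

which is negative exactly when $\beta R_\infty<1$.

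By a *monotone system* we mean any process (3.1) on $\mathbb R_{++}$ with i.i.d. shocks, where $m$ is Borel and each $m(\cdot,z)$ is continuous and increasing. It is *tight* if $\{G_t^y\}_{t\ge0}$ is tight in $\mathbb R_{++}$ for every $y>0$.

**Lemma 3.1.** *Consider a monotone system. Suppose that for some $a,b>0$, the times*

$$\tau_a=\min\{t\ge1:y_t\ge a\},\qquad \tau^b=\min\{t\ge1:y_t\le b\}$$

*have finite means from every initial state. Then the system is tight. Every tight monotone system has an invariant distribution.*

*Proof.* See Appendix B. □

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the optimal output process is tight and has an invariant distribution.*

*Proof.* See Appendix B. □

Under the alternatives (a), this theorem needs neither the power moments nor the joint continuity of $f$ used in Kamihigashi (2007, Theorem 3.1).

## 4 Global Stability

Our mixing assumption concerns only the modified golden rule stocks.

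**Assumption 4.1.** If $x>0$ and $\beta Ef_1(x,z)=1$, then $f(x,z)$ is not almost surely constant.

The next assumption is used only for total variation convergence. It gives the distribution of $f(x,z)$ a nonzero absolutely continuous part, so it implies Assumption 4.1.

**Assumption 4.2.** There is an open interval $J\subset\mathbb R_{++}$ that has strictly positive mass under the absolutely continuous part of $\Phi$, such that $f$ is $C^1$ with $f_2\ne0$ on $\mathbb R_{++}\times J$.

The last assumption is used for rates.

**Assumption 4.3.** There are $x,r>0$ with $Ef_1(x,z)^{-r}<\infty$ and $Ef(x,z)^r<\infty$.

Under Assumption 4.3, monotone convergence shows that Assumptions 3.1(a) and 3.2(a) are equivalent to the two inequalities in (1.2).

For a signed measure $\nu$ and a Borel function $V\ge1$, define

$$\|\nu\|_V=\sup\Big\{\Big|\int h\,d\nu\Big|:h\text{ Borel},\ |h|\le V\Big\}.$$

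Let $\|\nu\|_V^\uparrow$ be the same supremum over increasing $h$. For $V\equiv1$, convergence in these norms is, respectively, total variation convergence and uniform convergence of distribution functions.

A *Lyapunov function* is a Borel function $V:\mathbb R_{++}\to[1,\infty)$ that tends to infinity at both ends and satisfies

$$QV\le\lambda V+\alpha\quad\text{for some }\lambda\in(0,1),\ \alpha>0. \tag{4.1}$$

The process is *geometrically stable* if there are a Lyapunov function $V$, an invariant distribution $G^*$, and constants $K<\infty$ and $\rho\in(0,1)$ such that

$$\int V\,dG^*<\infty,\qquad \forall y>0,\ \forall t\ge0,\quad \|G_t^y-G^*\|_V^\uparrow\le K\rho^tV(y). \tag{4.2}$$

With $\|\cdot\|_V$ in place of $\|\cdot\|_V^\uparrow$, (4.2) is $V$-uniform ergodicity.

**Lemma 4.1.** *Consider a tight monotone system. Suppose there are no $0<U\le L<\infty$ such that*

$$m(U,z)\le U\quad\text{and}\quad m(L,z)\ge L\quad\text{almost surely}. \tag{4.3}$$

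*(i) There is a unique invariant distribution $G^*$, and $\|G_t^y-G^*\|_1^\uparrow\to0$ for all $y>0$.*

*(ii) Every Lyapunov function satisfies (4.2) for some $K$ and $\rho$.*

*(iii) Parts (i) and (ii) hold with $\|\cdot\|$ in place of $\|\cdot\|^\uparrow$ if every point of $\mathbb R_{++}$ lies in an open interval $I$ with*

$$\sup_{y,y'\in I}\|G_1^y-G_1^{y'}\|_1<2. \tag{4.4}$$

*Proof.* See Appendix C. □

**Theorem 4.1.** *Let Assumptions 3.1, 3.2, and 4.1 hold.*

*(i) There is a unique invariant distribution $G^*$, and $\|G_t^y-G^*\|_1^\uparrow\to0$ for all $y>0$.*

*(ii) Under Assumption 4.3, a Lyapunov function exists, and every Lyapunov function satisfies (4.2) for some $K$ and $\rho$.*

*(iii) Under Assumption 4.2, parts (i) and (ii) hold with $\|\cdot\|$ in place of $\|\cdot\|^\uparrow$.*

*Proof.* See Appendix C. □

The hypotheses of Kamihigashi (2007, Theorem 4.1) imply Assumptions 2.1–2.4, 3.1(a), 3.2(a), and 4.1–4.3. Under his hypotheses, $G^*$ and $G_t^y$ for $t\ge1$ have densities, and $\|\cdot\|_V$ is the weighted $L^1$ distance between them. His theorem is therefore a special case.

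Part (iii) needs some restriction on $\Phi$. Suppose that $\Phi$ is purely atomic and $f_1>0$. Total variation convergence from one initial output would concentrate $G^*$ on a countable set. Since each $m(\cdot,z)$ is injective, only countably many initial outputs could ever reach that set. Convergence would fail from all the others.

We turn to necessity, first over all utility functions.

**Theorem 4.2.** *Let $(\beta,f,\Phi)$ satisfy Assumptions 4.1 and 4.3. Suppose that $R_\infty$ is not almost surely equal to a constant in $[1,\infty)$. Then the optimal output process is geometrically stable for every admissible utility function if and only if*

$$E\ln(\beta R_0)>0>E\ln R_\infty.$$

*Moreover:*

*(i) If $E\ln(\beta R_0)\le0$, then $u=\ln$ is admissible and yields no invariant distribution.*

*(ii) If $E\ln R_\infty\ge0$, then some bounded admissible $u$ yields no Lyapunov function. If $E\ln R_\infty>0$, this $u$ can be chosen so that $P_y(y_t\to\infty)\to1$ as $y\to\infty$.*

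*Proof.* See Appendix C. □

For a given utility function, the threshold depends on risk aversion.

**Theorem 4.3.** *Suppose that the model is regular at zero and at infinity.*

*(i) Suppose that neither $s_0R_0$ nor $s_\infty R_\infty$ is almost surely equal to one. Then the optimal output process is geometrically stable if and only if Assumption 4.1 holds and $g_0>0>g_\infty$.*

*(ii) If $g_0<0$, then $P_y(y_t\to0)\to1$ as $y\to0$. If $g_\infty>0$, then $P_y(y_t\to\infty)\to1$ as $y\to\infty$.*

*(iii) Let Assumption 4.1 hold, and let $\theta_0,\theta_\infty>0$ satisfy $E[f(1,z)^{-\theta_0}+f(1,z)^{\theta_\infty}]<\infty$. Then (4.2) holds with $V(y)=y^{-\theta_0}+y^{\theta_\infty}$, for some invariant $G^*$ and some $K$ and $\rho$, if and only if*

$$E(s_0R_0)^{-\theta_0}<1\quad\text{and}\quad E(s_\infty R_\infty)^{\theta_\infty}<1. \tag{4.5}$$

*Proof.* See Appendix C. □

A Lyapunov function makes the system tight. Hence, under Assumption 4.2, Lemmas 4.1, C.1, and C.2 show that geometric stability is the same as $V$-uniform ergodicity for a Lyapunov function $V$. Theorems 4.2 and 4.3 then characterize the stability property in Kamihigashi's theorem.

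As an example, let $f(x,z)=z\varphi(x)$ with $\ln z\sim N(0,\sigma^2)$, $\sigma>0$, and $0<\varphi'(\infty)<\varphi'(0)<\infty$. Let $u'(c)=c^{-\gamma}$, and assume $\beta ER_\infty^{1-\gamma}<1$. Then $u$ is admissible and both ends are regular. To check this, bound $\varphi$ above by an affine function with slope near $\varphi'(\infty)$, and bound $v$ below using a constant saving rate near one. By Theorem 4.3, geometric stability holds if and only if

$$\varphi'(\infty)<\max\{1,\ \beta^{-1}e^{-(1-\gamma)^2\sigma^2/2}\}<\varphi'(0).$$

By comparison, (1.1) requires $\varphi'(\infty)<e^{-\sigma^2/2}$ and $\varphi'(0)>\beta^{-1}$.

## 5 Concluding Remarks

We have characterized geometric stability in two senses: across all admissible utility functions, under the hypotheses of Theorem 4.2, and for a given utility function in a regular model. We have also shown that total variation convergence requires neither a shock density nor a connected support.

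Several cases are not settled. When $g_0=0$ or $g_\infty=0$ and the corresponding marginal product is random, we rule out geometric stability, but slower convergence may occur. Theorem 4.2 excludes a constant $R_\infty\ge1$, which we treat only for models that are regular at infinity. For singular continuous shocks, we prove convergence in the Kolmogorov norm but do not decide it in total variation. Finally, independence of the shocks is used throughout, and correlated shocks are not covered.

## Appendix A Proof of Proposition 2.2

Bounding consumption below by an Euler inequality is familiar from optimal savings problems (Ma et al., 2020; Ma and Toda, 2022). In the version below, the inequality has to be checked only where the candidate exceeds optimal consumption. This lets us work near one end at a time.

**Lemma A.1.** *Let $\ell$ be a Borel function with $0\le\ell(y)<y$, and let $\hat c=\max\{c,\ell\}$. Suppose that whenever $\ell(y)>c(y)$, the stock $x=y-\ell(y)$ satisfies*

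$$\beta E[u'(\hat c(f(x,z)))f_1(x,z)]\le u'(\ell(y)). \tag{A.1}$$

*Then $\ell\le c$.*

*Proof.* Let $\hat p=u'\circ\hat c\le p$ and $\hat k(y)=y-\hat c(y)>0$. By (A.1) where $\ell>c$, and by (2.2) elsewhere,

$$\forall y>0,\qquad\beta E[\hat p(f(\hat k(y),z))f_1(\hat k(y),z)]\le\hat p(y). \tag{A.2}$$

Let $v_n$ be the value of the $n$-period problem, with $v_0=0$. By Assumption 2.4, $v_n(x)$ and $Ev_n(f(x,z))$ are finite for $x>0$. Backward induction shows that $v_n$ is increasing, concave, and continuous into $[-\infty,\infty)$, and that

$$v_{n+1}(y)=\max_{0\le x\le y}\{u(y-x)+\beta Ev_n(f(x,z))\}.$$

The maximizer $\pi_{n+1}(y)$ is unique. Since both terms are concave, $\pi_{n+1}(y)$ and $y-\pi_{n+1}(y)$ are increasing. Thus $\pi_{n+1}$ is 1-Lipschitz.

We first show that $v_n(y)\to v(y)$. Truncating the optimal process gives $\liminf v_n(y)\ge v(y)$. Choose $n_j$ along which $v_n(y)$ tends to its upper limit. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that $\pi_{n_j-t}$ converges locally uniformly for each $t$. The $n_j$-period optimal processes then converge, at each date and for each shock history, to a feasible process $\{c_t\}$. Their discounted utilities are bounded above by $\beta^tu(\bar c_t(y))_+$. Fatou's lemma gives

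$$\limsup_n v_n(y)\le E\sum_t\beta^tu(c_t)\le v(y).$$

Next we show by induction that the left derivative satisfies $D^-v_n\le\hat p$. This is clear for $n=0$. Assume it for $n$, and let $x=\pi_{n+1}(y)$. If $y-x\ge\hat c(y)$, keeping investment at $x$ while output falls gives

$$D^-v_{n+1}(y)\le u'(y-x)\le\hat p(y).$$

Otherwise $x>\hat k(y)$. For $0<h<x-\hat k(y)$, keeping consumption fixed gives

$$\begin{aligned}v_{n+1}(y)-v_{n+1}(y-h)&\le\beta E[v_n(f(x,z))-v_n(f(x-h,z))]\\&\le h\beta E[\hat p(f(\hat k(y),z))f_1(\hat k(y),z)]\le h\hat p(y).\end{aligned}$$

Here we used concavity, the induction hypothesis, and (A.2). This completes the induction.

It follows that $v_n(y+h)-v_n(y)\le h\hat p(y)$ for $h>0$. Letting $n\to\infty$ and then $h\downarrow0$ gives $p\le\hat p$. Hence $c\ge\hat c\ge\ell$. □

In the rest of this appendix, we fix $e$ and write $R,\gamma,s$ for $R_e,\gamma_e,s_e$.

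**Lemma A.2.** *Suppose that $u$ has risk aversion $\gamma$ at $e$ and that $0<R<\infty$. Then, as $y\to e$, we have $c(y)\to e$, $k(y)\to e$, and $\liminf k(y)/y\ge s$.*

*Proof.* The first two claims are trivial for $e=0$. Let $e=\infty$, so that $u'(\infty)=0$ by (2.3). The function $\tilde u(c)=u(1+c)-u(1)$ is concave and vanishes at zero. It is bounded above by $u(c)_+$ plus a constant. For $y\ge1$ we have $\bar c_t(y)\le y\bar c_t(1)$, so

$$\frac{v(y)}y\le\frac{u(1)}{(1-\beta)y}+E\sum_t\beta^t\frac{\tilde u(y\bar c_t(1))}{y}.$$

Each ratio in the sum is at most $\tilde u(\bar c_t(1))$ and tends to zero. By dominated convergence and concavity of $v$, $p(\infty)=0$. Thus $c(y)\to\infty$. If $k$ were bounded by $\bar k$, (2.2) would give $p(y)\ge\beta E[p(f(\bar k,z))R]>0$ for all $y$. So $k(y)\to\infty$.

Now let $e$ be either end, and let $\bar\mu=\limsup_{y\to e}c(y)/y$. We may assume $\bar\mu>0$. Take $y_n\to e$ with $c(y_n)/y_n\to\bar\mu$, and put $y_n'=m(y_n,z)$. Then $y_n'\to e$ and $y_n'/y_n\to(1-\bar\mu)R$. Hence

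$$\limsup_n c(y_n')/c(y_n)\le(1-\bar\mu)R.$$

Divide (2.2) by $u'(c(y_n))$. Monotonicity of $u'$, (2.3), and Fatou's lemma give

$$1\ge(1-\bar\mu)^{-\gamma}\beta ER^{1-\gamma}\ge(1-\bar\mu)^{-\gamma}s^\gamma,$$

where $0^{-\gamma}=\infty$. Therefore $1-\bar\mu\ge s$. □

Let $N=(0,1]$ if $e=0$, and $N=[1,\infty)$ if $e=\infty$.

**Lemma A.3.** *Let the model be regular at $e$. Fix $\mu^*\in(0,1)$ and $\kappa\in(0,1]$. Let $y_n\to e$ and $\mu_n\in(0,\mu^*]$ satisfy $\mu_ny_n\ge c(y_n)$. Let $\hat c_n\ge c$ be Borel functions with $\hat c_n(y)\ge\kappa\mu_ny$ on $N$. Put $x_n=(1-\mu_n)y_n$ and*

$$Z_n=f_1(x_n,z)\,\frac{u'(\hat c_n(f(x_n,z)))}{u'(\mu_ny_n)}.$$

*Then, for all large $n$, $Z_n$ is bounded by one integrable random variable.*

*Proof.* Take $r$ from the definition of regularity. If $e=\infty$ and $R$ is bounded away from zero, take any $r>\max\{\gamma-1,0\}$. Put $\Gamma=1+r>\gamma$. The letter $K$ denotes constants that do not depend on $n$ or $z$.

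By (2.3), $u'(d/2)\le2^\Gamma u'(d)$ for $d$ near $e$. Iterating, and using continuity of $u'$ on compact sets, we obtain

$$u'(d')\le K(d/d')^\Gamma u'(d) \tag{A.3}$$

for $0<d'\le d\le1$ if $e=0$, and for $c(1)\le d'\le d$ if $e=\infty$.

Write $d_n=\mu_ny_n$, $y_n'=f(x_n,z)$, $\xi_n=y_n'/x_n$, and $d_n'=\hat c_n(y_n')$. By Lemma A.2, $d_n\to e$. We claim that for large $n$,

$$u'(d_n')/u'(d_n)\le K\max\{1,\xi_n^{-\Gamma}\}. \tag{A.4}$$

This is trivial if $d_n'\ge d_n$. If $d_n'<d_n$ and $y_n'\in N$, it follows from (A.3), because $d_n'\ge\kappa(1-\mu^*)\xi_nd_n$, and $d_n'\ge c(1)$ when $e=\infty$. If $e=0$ and $y_n'>1$, then $d_n'\ge c(1)\ge d_n$ for large $n$.

The remaining case is $e=\infty$ and $y_n'<1$. It does not occur for large $n$ if $R$ is bounded away from zero. Otherwise (2.4) gives

$$p(y)\le2[v(y)-v(y/2)]/y\le Ky^{-\Gamma}\qquad(y\le1).$$

Also $u'(d_n)\ge u'(y_n)\ge y_n^{-\Gamma}/K$ by (A.3). Since $u'(d_n')\le p(y_n')$, the ratio in (A.4) is at most $K(y_n/y_n')^\Gamma\le K\xi_n^{-\Gamma}$. This proves the claim.

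As $f_1(x_n,z)\le\xi_n$, we get $Z_n\le K(\xi_n+\xi_n^{-r})$. For large $n$, $\xi_n$ lies between $f(1,z)$ and $R$. Regularity now supplies an integrable bound. □

We can now prove Proposition 2.2. By Lemma A.2, it suffices to assume $s<1$ and to show that

$$\underline\mu\equiv\liminf_{y\to e}c(y)/y\ge1-s.$$

In this case $\beta ER^{1-\gamma}=s^\gamma$.

*Step 1: $\underline\mu>0$.* Fix $\mu^*\in(0,1-s)$. Let $\ell_\mu(y)=\mu y$ on $N$ and $\ell_\mu=0$ elsewhere. We claim that there is a neighborhood $N_1\subset N$ of $e$ such that $\ell_\mu$ satisfies (A.1) at $y$ whenever $y\in N_1$, $\mu\le\mu^*$, and $\mu y>c(y)$.

Suppose not. Then there are sequences as in Lemma A.3, with $\kappa=1$ and $\hat c_n=\max\{c,\ell_{\mu_n}\}$, for which $\beta EZ_n>1$. Almost surely $f(x_n,z)\in N$ for large $n$, so

$$\liminf_n\frac{\hat c_n(f(x_n,z))}{\mu_ny_n}\ge(1-\mu^*)R.$$

By (2.3), Lemma A.3, and the reverse Fatou lemma, $\limsup\beta EZ_n\le[s/(1-\mu^*)]^\gamma<1$. This contradiction proves the claim.

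The closure of $N\setminus N_1$ is compact in $\mathbb R_{++}$. So some $\mu\in(0,\mu^*]$ satisfies $\mu y\le c(y)$ on it. Lemma A.1 applied to $\ell_\mu$ gives $c(y)\ge\mu y$ on all of $N$.

*Step 2: $\underline\mu\ge1-s$.* By Lemma A.2, $\underline\mu<1$. Take $y_n\to e$ with $\mu_n\equiv c(y_n)/y_n\to\underline\mu$. By Step 1, Lemma A.3 applies with $\hat c_n=c$, $\kappa=\mu$, and a new $\mu^*\in(\underline\mu,1)$. Since $\underline\mu>0$,

$$\liminf_n c(m(y_n,z))/c(y_n)\ge(1-\underline\mu)R.$$

By (2.2), $\beta EZ_n=1$. The reverse Fatou lemma gives $1\le[s/(1-\underline\mu)]^\gamma$, as required. □

## Appendix B Proofs of Section 3 Results

### B.1 Proof of Lemma 3.1

Let $\epsilon<a$ and $t\ge1$. Split the event $\{y_t<\epsilon\}$ according to the last date in $\{1,\dots,t\}$, if any, at which the state is at least $a$. A path restarted from $a$ at that date, with the same shocks, lies below the original path. Hence

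$$P_y(y_t<\epsilon)\le\sum_{j\ge1}P_y(\tau_a>j,\ y_j<\epsilon)+\sum_{j\ge1}P_a(\tau_a>j,\ y_j<\epsilon).$$

The right side does not depend on $t$. It tends to zero as $\epsilon\downarrow0$ by dominated convergence, because $\tau_a$ has finite mean. The argument at infinity is symmetric, so the system is tight.

The operator $Q$ preserves bounded continuous functions. Hence, in a tight system, any weak limit point of $T^{-1}\sum_{t<T}G_t^y$ is an invariant distribution. □

### B.2 Proof of Theorem 3.1

We begin with bounds near the two ends.

Under Assumption 3.1(a), choose $x_0>0$ and $H<\infty$ such that $A=\min\{\beta f_1(x_0,z),H\}$ satisfies $E\ln A>0$. Any smaller $x_0$ also works. By (2.2),

$$\forall y\le x_0,\qquad E[A\,p(m(y,z))]\le p(y). \tag{B.1}$$

Under Assumption 3.1(b), take $s'<s_0$ with $E\ln(s'R_0)>0$. By Proposition 2.2 and monotone convergence, for small $a$ the variable $B_0=s'f(a,z)/a$ satisfies

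$$E\ln B_0>0,\qquad\forall y\le a,\quad m(y,z)\ge B_0y. \tag{B.2}$$

Under Assumption 3.2, there are $b>0$ and a constant multiple $B_\infty$ of some $f(x,z)$ with

$$E\ln B_\infty<0,\qquad\forall y\ge b,\quad m(y,z)\le B_\infty y. \tag{B.3}$$

In case (a), take $b=x$ and $B_\infty=f(x,z)/x$. In case (b), take $s'>s_\infty$ and $x$ such that $B_\infty=s'f(x,z)/x$ has negative expected logarithm. Then choose $b$ so that $x\le k(y)\le s'y$ for $y\ge b$.

We now verify the hypothesis of Lemma 3.1. By monotonicity, it suffices to consider $\tau_a$ from $y\le a$ and $\tau^b$ from $y\ge b$. Under (B.2), $\tau_a$ is at most the first passage time above $\ln(a/y)$ of a random walk with strictly positive drift. So it has finite mean. Likewise, $\tau^b$ has finite mean under (B.3).

Under (B.1), put $W=\ln(1+p)\ge0$ and $\eta=E\ln A>0$. By Jensen's inequality, for $y\le x_0$,

$$\eta+QW(y)=E\ln[A+A\,p(m(y,z))]\le\ln(H+p(y)).$$

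Since $p(0+)=\infty$, there is $a>0$ with $QW\le W-\eta/2$ on $(0,a]$. For $y\le a$, the process $W(y_{t\wedge\tau_a})+(\eta/2)(t\wedge\tau_a)$ is then a nonnegative supermartingale. Thus the mean of $\tau_a$ is at most $2W(y)/\eta$. □

## Appendix C Proofs of Section 4 Results

### C.1 Proof of Lemma 4.1

We combine the order reversal argument of Kamihigashi and Stachurski (2014, 2024) with the weighted distance of Hairer and Mattingly (2011). By Lemma 3.1, an invariant distribution $G^*$ exists.

Let $M$ be either $\{(y,y'):y\le y'\}$ or the diagonal of $\mathbb R_{++}^2$. Let $\mathcal H$ be the set of increasing functions in the first case, and of all Borel functions in the second. Consider the following property.

**(C)** For each compact interval $C\subset\mathbb R_{++}$, there are $n\ge1$, $\delta\in(0,1)$, and couplings of $G_n^y$ and $G_n^{y'}$, measurable in $(y,y')\in C^2$, that give $M$ probability at least $\delta$.

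*Step 1: (C) holds for the order.* Let $C=[a,b]$. Let $U_t$ be the essential supremum of $y_t$ under $P_a$, and $L_t$ its essential infimum under $P_b$. Suppose $U_t\le L_t$ for all $t$. By tightness, both sequences stay in a compact subset of $\mathbb R_{++}$. Independence of the shocks, with continuity and monotonicity of $m(\cdot,z)$, gives

$$U_{t+1}=\operatorname{ess\,sup}m(U_t,z),\qquad L_{t+1}=\operatorname{ess\,inf}m(L_t,z).$$

Each sequence is an orbit of an increasing map, so it is monotone. The limits $U\le L$ satisfy (4.3), a contradiction.

Hence $L_n<w<U_n$ for some $n\ge1$ and some $w$. For $y,y'\in C$, the independent coupling gives $M$ probability at least $P_b(y_n<w)P_a(y_n>w)>0$.

*Step 2: (C) implies convergence.* Given $C$, define a Markov kernel $\bar Q$ on pairs whose marginals are $n$-step transitions. On $M$, use common shocks. On $C^2\setminus M$, use the couplings in (C). Elsewhere use independent shocks. The set $M$ is absorbing.

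Fix $y$ and $\epsilon>0$. Choose $C$ such that $G_t^y(C^c)+G^*(C^c)\le\epsilon$ for all $t$. Start the pair from $y$ and $G^*$, and let $q_j$ be the probability that it is outside $M$ after $j$ steps of $\bar Q$. Then

$$q_{j+1}\le q_j-\delta(q_j-\epsilon),$$

so $\limsup q_j\le\epsilon$. Since $Q$ preserves the bounded functions in $\mathcal H$,

$$Q^th(y)-\int h\,dG^*\le2q_j\qquad(h\in\mathcal H,\ |h|\le1,\ t\ge nj).$$

Exchanging the two initial distributions bounds the opposite difference. As $\epsilon$ is arbitrary, $G_t^y\to G^*$ in the norm defined by $\mathcal H$. Uniqueness follows.

*Step 3: (C) implies the geometric bound.* Let $V$ be a Lyapunov function, and put $\alpha'=\alpha/(1-\lambda)$. Then $Q^tV\le\lambda^tV+\alpha'$. For a constant $H$, invariance gives

$$\int(V\wedge H)\,dG^*\le\int[(\lambda^tV+\alpha')\wedge H]\,dG^*.$$

Letting $t\to\infty$ and then $H\to\infty$ yields $\int V\,dG^*\le\alpha'$.

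Put $\bar S=4\alpha'/(1-\lambda)$, and choose $C\supset\{V\le\bar S\}$. Take $n$, $\delta$, and $\bar Q$ as above. Define

$$\epsilon=\frac{\delta}{4\alpha'},\qquad S(y,y')=V(y)+V(y'),\qquad D=(1+\epsilon S)1_{M^c}.$$

On $M$ we have $\bar QD=0$. On $C^2\setminus M$,

$$\bar QD\le1-\delta+\epsilon(\lambda S+2\alpha')\le\max\{1-\delta/2,\lambda\}D.$$

At all other pairs $S>\bar S$. With $\lambda'=(1+\lambda)/2$, this gives

$$\bar QD\le1+\epsilon\lambda'S\le\frac{1+\epsilon\lambda'\bar S}{1+\epsilon\bar S}D.$$

Thus $\bar QD\le\bar\rho D$ for some $\bar\rho<1$.

Let $h\in\mathcal H$ with $|h|\le V$, and write $t=nj+i$ with $0\le i<n$. Then $Q^ih\in\mathcal H$ and $|Q^ih|\le(1+\alpha')V$. Therefore

$$Q^th(y)-Q^th(y')\le\frac{1+\alpha'}\epsilon\bar Q^jD(y,y')\le\frac{1+\alpha'}\epsilon\bar\rho^j[1+\epsilon S(y,y')].$$

The last expression is symmetric in $y$ and $y'$. Integrating $y'$ against $G^*$ gives (4.2) in the norm defined by $\mathcal H$. With Step 1, this proves (i) and (ii).

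*Step 4: under (4.4), (C) holds for the diagonal.* Choose $I$ as in (4.4) around a point of the support of $G^*$. By monotonicity, the convergence in (i) is uniform over $y\in C$. The indicator of $I$ is a difference of two increasing indicators. So for some $n$, $G_n^y(I)\ge G^*(I)/2>0$ for all $y\in C$.

Run two copies independently for $n$ periods. Then use a maximal coupling for one period; it can be chosen measurably (Kamihigashi and Stachurski, 2024, Lemma 2.1, with the identity order). By (4.4), the probability that the copies coincide is bounded away from zero on $C^2$. Steps 2 and 3 now give (iii). □

### C.2 Proof of Theorem 4.1

The next lemma extends the fixed point argument of Brock and Mirman (1972) and Kamihigashi (2007, Lemma C.6). Mirman and Zilcha (1975) treated bounded shocks that need not be ordered.

**Lemma C.1.** *Under Assumption 4.1, no $0<U\le L<\infty$ satisfy (4.3).*

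*Proof.* Suppose (4.3) holds. Since $p$ is decreasing, (2.2) at $U$ and at $L$ gives

$$1\ge\beta Ef_1(k(U),z)\ge\beta Ef_1(k(L),z)\ge1.$$

So equality holds throughout. As $p$ is strictly decreasing, $m(U,z)=U$ on the event $\{f_1(k(U),z)>0\}$. On the complementary event, $f(\cdot,z)$ is constant on $[k(U),\infty)$, so

$$U\ge m(U,z)=m(L,z)\ge L\ge U.$$

Thus $f(k(U),z)$ is constant, contrary to Assumption 4.1. □

**Lemma C.2.** *Under Assumption 4.2, every point of $\mathbb R_{++}$ lies in an open interval satisfying (4.4).*

*Proof.* Let $\phi$ be the density of the absolutely continuous part of $\Phi$, restricted to $J$, and let $q=\int\phi>0$. Let $\nu_x$ be the image of $\phi(z)\,dz$ under $f(x,\cdot)$. Then

$$\|G_1^y-G_1^{y'}\|_1\le2(1-q)+\|\nu_{k(y)}-\nu_{k(y')}\|_1.$$

It suffices to show that $x\mapsto\nu_x$ is continuous in total variation. Taking images does not increase this norm. So, by $L^1$ approximation, we may assume that $\phi$ is continuous with compact support in $J$.

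For $w\in f(x,J)$, let $\zeta(x,w)\in J$ solve $f(x,\zeta)=w$. The density of $\nu_x$ is $\phi(\zeta)/|f_2(x,\zeta)|$ on $f(x,J)$ and zero elsewhere. For each $w$, this density is continuous in $x$. If $w\in f(x,J)$, this follows from the implicit function theorem. If not, the density at $w$ vanishes for all nearby $x$, since $\phi$ has compact support. Scheffé's lemma completes the proof. □

By Theorem 3.1 and Lemmas C.1 and C.2, Lemma 4.1 applies. It remains to construct a Lyapunov function under Assumption 4.3.

If $EX<0$ and $Ee^{rX}<\infty$ for some $r>0$, then $Ee^{\theta X}<1$ for all small $\theta>0$. Indeed, $(Ee^{\theta X}-1)/\theta\downarrow EX$ as $\theta\downarrow0$. We apply this to the variables in (B.1)–(B.3), taking $x_0$ small enough that $EA^{-r}<\infty$.

By (B.3), $V_\infty(y)=y^\theta$ satisfies $QV_\infty\le(EB_\infty^\theta)V_\infty$ on $[b,\infty)$. Under (B.2), $V_0(y)=y^{-\theta}$ satisfies $QV_0\le(EB_0^{-\theta})V_0$ on $(0,a]$. Under (B.1), we follow Nishimura and Stachurski (2005) and Kamihigashi (2007, Lemma B.3), and take $V_0=p^{\theta/(1+\theta)}$. Hölder's inequality gives, for $y\le x_0$,

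$$QV_0(y)\le\{E[A\,p(m(y,z))]\}^{\frac\theta{1+\theta}}(EA^{-\theta})^{\frac1{1+\theta}}\le(EA^{-\theta})^{\frac1{1+\theta}}V_0(y).$$

For small $\theta$, each of these factors is below one. Since $QV_0$ is decreasing and $QV_\infty$ is increasing, each is bounded outside the interval on which it has been estimated. Hence $1+V_0+V_\infty$ is a Lyapunov function. □

### C.3 Proof of Theorem 4.2

**Lemma C.3.** *Let $s\in(0,1]$, and let $\ln R_e$ be integrable. If $e=\infty$, suppose $\liminf_{y\to\infty}k(y)/y\ge s$, and put $X=\ln(sR_\infty)$. If $e=0$, suppose $\limsup_{y\to0}k(y)/y\le s$, and put $X=-\ln(sR_0)$.*

*(i) If $EX>0$, then $P_y(y_t\to e)\to1$ as $y\to e$.*

*(ii) If $EX\ge0$ and $X$ is not almost surely zero, there is no Lyapunov function.*

*Proof.* Let $w_t=\ln y_t$ if $e=\infty$, and $w_t=-\ln y_t$ if $e=0$. Note that $R_\infty k(y)\le m(y,z)\le R_0k(y)$. So, for each $\epsilon>0$,

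$$w_{t+1}\ge w_t+X(z_{t+1})-\epsilon$$

whenever $w_t$ is large enough. If $\epsilon<EX$, the random walk with steps $X-\epsilon$ tends to infinity and has a finite minimum. Hence, for any neighborhood $N$ of $e$, the probability that $y_t$ stays in $N$ forever and converges to $e$ tends to one as $y\to e$. This proves (i).

For (ii), suppose that $V$ is a Lyapunov function. Choose $\lambda'\in(\lambda,1)$ and a neighborhood $N$ of $e$ on which $QV\le\lambda'V$. Since $V\ge1$,

$$P_y(y_0,\dots,y_t\in N)\le(\lambda')^tV(y). \tag{C.1}$$

Choose $\eta\in(0,1)$ with $(1+\eta)\lambda'<1$. Let $\tilde\Phi$ have density

$$1+\eta\,[1_{\{X>0\}}-P(X>0)]$$

with respect to $\Phi$. The covariance of $X$ and $1_{\{X>0\}}$ is nonnegative, and it is strictly positive if $EX=0$. So $X$ has strictly positive mean under $\tilde\Phi$.

Drive the same map $m$ by shocks drawn from $\tilde\Phi$. By the first paragraph, from some $y$ the path stays in $N$ forever with probability at least $1/2$. The likelihood ratio of $t$ shocks is at most $(1+\eta)^t$. So the left side of (C.1) is at least $(1+\eta)^{-t}/2$, which is impossible for large $t$. □

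The "if" part of Theorem 4.2 follows from Theorem 4.1(ii). The "only if" part follows from (i) and (ii), which we now prove.

*Proof of (i).* Logarithmic utility with a linear technology is the example used by Kamihigashi (2007, Section 3) when the inequality is strict. We treat general technologies and include equality.

Assumption 4.3 implies $E|\ln f(1,z)|<\infty$. Also,

$$\min\{x,1\}f(1,z)\le f(x,z)\le\max\{x,1\}f(1,z).$$

Hence $E(\ln\bar c_t)_+$ grows at most linearly in $t$. So does $E(\ln c_t)_-$ under the policy that consumes half of output. Thus $u=\ln$ is admissible.

Since $f_1(x,z)\le f(x,z)/x$, the function $\ell(y)=(1-\beta)y$ satisfies (A.1). Lemma A.1 gives $k(y)\le\beta y$. Therefore

$$\Delta\equiv\ln y_1-\ln y_0\le X\equiv\ln(\beta R_0(z_1)),$$

where $X$ is integrable and $EX\le0$.

Suppose that $y_0$ is drawn from an invariant distribution, independently of $z_1$. Let $T_H$ denote truncation to $[-H,H]$. The variable $T_H(\ln y_1)-T_H(\ln y_0)$ has mean zero, is at most $X_+$, and tends to $\Delta$ as $H\to\infty$. The reverse Fatou lemma gives $E\Delta\ge0$. Hence $\Delta=X$.

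So $\ln y_0+X$ has the same distribution as $\ln y_0$, and the two summands are independent. The characteristic function of $X$ then equals one near the origin, so $X=0$. It follows that $m(y,z)=y$ almost surely for some $y>0$. This contradicts Lemma C.1.

*Proof of (ii).* Here $\ln R_\infty$ is integrable, and by hypothesis it is not constant. For $\gamma>1$, let

$$u(c)=\int_0^c\min\{w^{-1/2},w^{-\gamma}\}\,dw.$$

This function is bounded and admissible, and it has risk aversion $\gamma$ at infinity. Choose $0<\theta<\exp(E\ln R_\infty)$ with $P(R_\infty\le\theta)>0$. Then

$$(\beta ER_\infty^{1-\gamma})^{1/\gamma}\ge[\beta P(R_\infty\le\theta)\theta^{1-\gamma}]^{1/\gamma}\to1/\theta\qquad(\gamma\to\infty).$$

So for large $\gamma$ we have $E\ln(s_\infty R_\infty)\ge0$, with strict inequality if $E\ln R_\infty>0$. Lemmas A.2 and C.3 give both conclusions. □

### C.4 Proof of Theorem 4.3

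Part (ii) follows from Proposition 2.2 and Lemma C.3(i).

*Proof of (i).* Regularity at infinity implies Assumption 4.3, so sufficiency follows from Theorem 4.1. Necessity of $g_0>0>g_\infty$ follows from Proposition 2.2 and Lemma C.3(ii).

Suppose that Assumption 4.1 fails. Then $\beta Ef_1(x^*,z)=1$ and $f(x^*,z)=y^*$ for some constants $x^*,y^*>0$. By Lemma A.2 and continuity, $k(y)=x^*$ for some $y$. Equation (2.2) gives $p(y)=p(y^*)$, so $y=y^*$. Thus $m(y^*,z)=y^*$, and (4.2) would force $G^*$ to be the point mass at $y^*$.

But $R_\infty>0$, so $m(\cdot,z)$ is strictly increasing. A path starting below $y^*$ therefore stays strictly below it. This contradicts (4.2) with $h=1_{[y^*,\infty)}$.

*Proof of (iii).* By Proposition 2.2, $m(y,z)/y\to s_eR_e$ as $y\to e$. This ratio is at least $s_0f(1,z)/2$ for small $y$, and at most $f(1,z)$ for $y\ge1$. Let $V_0(y)=y^{-\theta_0}$ and $V_\infty(y)=y^{\theta_\infty}$. By dominated convergence, $QV_e/V_e$ tends to the corresponding expectation in (4.5) as $y\to e$.

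If (4.5) holds, the monotonicity argument at the end of Section C.2 shows that $V=V_0+V_\infty$ is a Lyapunov function. The system is then tight, and Lemmas 4.1 and C.1 give (4.2).

Conversely, apply (4.2) to the increasing function $-V_0$ and multiply by $y^{\theta_0}$. From initial output $y$, this gives

$$E(y_t/y)^{-\theta_0}\le y^{\theta_0}\int V\,dG^*+K\rho^t(1+y^{\theta_0+\theta_\infty}).$$

As $y\to0$, we have $y_t/y\to\prod_{j=1}^ts_0R_0(z_j)$. By Fatou's lemma,

$$[E(s_0R_0)^{-\theta_0}]^t\le K\rho^t\qquad\text{for all }t.$$

Hence $E(s_0R_0)^{-\theta_0}\le\rho<1$. The same argument with $V_\infty$ and $y\to\infty$ gives $E(s_\infty R_\infty)^{\theta_\infty}\le\rho<1$. □
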